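\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newenvironment{Proof}
{\par\noindent{\bf Proof.}}
{\hfill$\scriptstyle\blacksquare$\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{Theorem}{Theorem}
\newtheorem{Def}{Definition}

\newcommand{\defemph}[1]{\textbf{#1}}
\newcommand{\two}[2]{[\,#1\mid#2\,]}

\begin{document}

\title{The paradox of choice on all connected graphs\\ of large minimum degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a social network game each player buys one product or none, and benefits from the neighbours who buy the same one. A network is vulnerable if offering one more product to one player turns some equilibrium into one that is strictly worse for everybody, whatever the order of selfish moves.

K.~Apt, E.~Markakis and S.~Simon asked whether such networks exist. M.~Raskin and N.~Nikitenkov built one on a specially designed directed graph.

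We prove that the graph need not be designed. Every connected undirected graph of sufficiently large minimum degree, with unit weights or any given weights of bounded ratio, becomes a vulnerable network for a suitable choice of individual product sets and prices. Three products suffice, and all but a bounded number of players are driven out of the market. As the minimum degree grows, the loss of total payoff is asymptotic to the total edge weight, which is the largest possible.
\end{abstract}

\section{Introduction}

A new option can hurt all the players of a game, including the one who receives it. Once an example of this paradox of choice is known in some class of games, the next question is whether it needs an exceptional structure or can happen almost anywhere.

For Braess's paradox in road networks \cite{braess} this question has been studied at length. Milchtaich \cite{milch} showed that the undirected two-terminal networks free of the paradox are exactly the series-parallel ones. Valiant and Roughgarden \cite{vr} found the paradox in large random graphs, and Chung, Young and Zhao \cite{cyz} found it in a wide class of expanders.

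We study the same question for the social network games of Simon and Apt \cite{sa}, where players gain from choosing the same product as their neighbours. Apt, Markakis and Simon \cite{ams} asked whether these games admit the paradox in its strongest form, in which every sequence of selfish moves leaves every player strictly worse off. Such networks are called vulnerable. They showed that two products are not enough, and proposed to determine which paradoxes can occur in particular classes of networks. A vulnerable network was found in \cite{as} for the variant where buying is obligatory. Raskin and Nikitenkov \cite{rn} then found one in the original model. Their construction, the cascade, relies on one-way influence. Heavy directed edges dictate the moves, and many light edges change the payoffs without affecting any decision.

In this paper the graph and its weights are given, and we choose only the products available to each player and their individual prices. We show that the paradox can be produced on every connected undirected graph whose minimum degree is large enough in terms of the ratio of its largest and smallest weights. No expansion, regularity or relation between degree and size is assumed. The result covers large complete graphs with unit weights, that is, markets in which only the number of users of a product matters. It also covers graphs that look locally like trees, although trees themselves are never vulnerable. On all these graphs the paradox destroys nearly the whole market.

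\section{Basic definitions}

\subsection{Undirected social network}

Let $G$ be a finite undirected graph with vertex set $V$ and positive edge weights $\omega_{xy}=\omega_{yx}$. We write $\omega(G)$ for the total weight of its edges. The vertices are called players.

\begin{Def}
A \defemph{network} on $G$ gives each player $x$ a nonempty set of \defemph{available} products and a \defemph{price} $\theta(x,X)>0$ for each of them. An \defemph{expansion} of a network makes one more product available to one player, at a positive price.
\end{Def}

\subsection{The game and its potential}

In a \defemph{position}, each player either uses an available product or \defemph{refuses}. Refusal is denoted by $t_0$. The \defemph{value} of a product $X$ for a player $x$ is the total weight of her edges to the users of $X$, minus $\theta(x,X)$. Her \defemph{payoff} is the value of the product she uses, or $0$ if she refuses.

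\begin{Def}
A \defemph{move}, or improvement, is a change of one player's choice that strictly raises her payoff. It need not be a best response. A position with no moves is a \defemph{Nash equilibrium}. An \defemph{improvement path} is a sequence of moves that is infinite or ends in a Nash equilibrium.
\end{Def}

The following potential argument is standard; see \cite{ms,coord}.

\begin{lemma}\label{pot}
\emph{(on the potential)}
Let $w(s)$ be the total weight of the edges whose ends use the same product in a position $s$, and let $\Theta(s)$ be the total price paid. Every move increases $\Phi=w-\Theta$. Hence all improvement paths are finite.
\end{lemma}
\begin{Proof}
A move changes $\Phi$ by the gain of the mover, and there are finitely many positions.
\end{Proof}

\section{The paradox on a given graph}

We write $s'<s$ if every player has a strictly smaller payoff in $s'$ than in $s$. The next definition is that of \cite{rn}.

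\begin{Def}
A network $S$ is \defemph{vulnerable} if it has a Nash equilibrium $s$ and an expansion $S'$ with the following property. Every improvement path of $S'$ from $s$ ends in a position $s'<s$ that is a Nash equilibrium of both networks.
\end{Def}

\begin{Theorem}
For all $\Lambda\geqslant1$ and $\varepsilon>0$ there is $d$ with the following property. Let $G$ be a connected undirected graph with minimum degree at least $d$ and weights in $[1,\Lambda]$. Then there are a network $S$ on $G$ with three products, a Nash equilibrium $s$ of $S$ and an expansion $S'$ such that every improvement path of $S'$ from $s$ is finite and its last position $s'$ satisfies:
\begin{enumerate}
\item $s'<s$, and $s'$ is a Nash equilibrium of both networks, so $S$ is vulnerable;
\item all players use a product in $s$, but at most $K=\max(842,\,3\lceil\Lambda\rceil+6)$ do in $s'$;
\item the total payoff falls by at least $(1-\varepsilon)\,\omega(G)$ from $s$ to $s'$.
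\end{enumerate}
\end{Theorem}

The number of products is optimal, since no network with two products is vulnerable \cite[Theorem~6]{ams}. In Section~\ref{limits} we show that the loss never reaches $\omega(G)$, that $K$ cannot be replaced by $0$, and that the degree condition cannot be dropped. We make no attempt to optimise $d$.

For the proof we build a mechanism on a small part of the graph, which ends by bringing down all the other players. We borrow the name cascade for it from \cite{rn}, together with the idea of keeping a product alive through players who support each other. We need one cascade for complete and complete bipartite subgraphs, and another for subgraphs without short cycles. We then show that one of them can always be placed in $G$.

\section{A cascade and its bulk}

The products will be A, B and C. In the initial position $s$ everybody uses a product. The value of a product for a player in $s$ is called its \defemph{margin}. We usually specify margins instead of prices, and then check that the prices are positive. All weights are at least $1$ until Section~\ref{limits}.

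\begin{Def}
A set $H\subset V$ is \defemph{detachable} if $G-H$ is connected and every vertex of $H$ has a neighbour outside $H$.
\end{Def}

Every subset of a detachable set is detachable.

Let $H$ be detachable. Choose a player of $H$ who initially uses B, and call her the \defemph{fuse}. The players outside $H$ form the \defemph{bulk}. Order the bulk so that its first player is adjacent to the fuse and every other one has an earlier neighbour. A bulk player has only B available and uses it in $s$. Her price is $1/2$ plus the total weight of her edges to later bulk players.

\begin{lemma}\label{bulk}
\emph{(on the bulk)}
\begin{enumerate}
\item The initial payoffs in the bulk are positive, and their sum is at least $\omega(G-H)-|V|/2$.
\item No bulk player moves before the fuse does.
\item In a Nash equilibrium where nobody in $H$ uses B, the whole bulk refuses.
\end{enumerate}
\end{lemma}
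\begin{Proof}
While the fuse and the bulk use B, a bulk player receives at least the weight of her edges to the fuse and to earlier bulk players, minus $1/2$. This proves the first two claims. In the situation of the third, the earliest bulk user of B would have payoff at most $-1/2$.
\end{Proof}

\begin{Def}
A \defemph{cascade} on a detachable set $H$ consists of available products, prices and initial choices for its players, a fuse, and a player $v\in H$ who lacks B, with a price at which B will be offered to her. With the bulk added, two conditions must hold. First, $s$ is a Nash equilibrium in which all payoffs are positive. Second, once B is offered to $v$, every improvement path from $s$ ends in a position $s'<s$ where nobody uses B. The players who use a product in $s'$ are the \defemph{survivors}.
\end{Def}

Since $v$ does not use B in $s'$, this position is also a Nash equilibrium of the original network. So a cascade makes the network vulnerable.

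\section{A dense cascade}

Let $\Gamma$ be an induced subgraph of $G$ with $1000$ left and $1000$ right vertices. In the \defemph{bipartite case} $\Gamma$ is $K_{1000,1000}$, and in the \defemph{complete case} it is $K_{2000}$. At first we assume that all edges of $\Gamma$ have weight $1$. We treat the cases together: $\two{p}{p'}$ means $p$ in the bipartite case and $p'$ in the complete case.

Each product must lose some of its initial users for good, since otherwise these users could not be worse off. The plan is as follows. When $v$ leaves A for B, the product B grows and damages C. Players who flee from C swell A, which damages B. Players who flee from B restore C in part, and this draws the visitors back from A. Then A, still missing $v$, declines in its turn. Only after that does the fuse move.

\subsection{Types of players}

The set $H\subset V(\Gamma)$ consists of the groups in Table~\ref{players}, where $\mu(\tau)=200.5-\tau$. The fuse is $z$. We assume that $H$ is detachable.

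\begin{table}[ht]
\centering
\begin{tabular}{c|c|l|l}
group & left $+$ right & initial product & other products\\ \hline
$v$ & $1+0$ & A: $1/2$ & B: $\two{40}{140}$, in the expansion only\\
$q$ & $1+0$ & A: $200$ & B: $\mu(1)$;\quad C: $\mu(\two{2}{1})$\\
$u$ & $1+0$ & A: $200$ & B: $\mu(\two{5}{9})$\\
$P$ & $0+5$ & A: $1/2$ & \\
$I_A$ & $201+201$ & A: $200$ & \\ \hline
$g$ & $0+1$ & C: $1/2$ & B: $-9/4$\\
$R$ & $2+27$ & C: $1/2$ & \\
$\rho$ & $0+1$ & C: $3/2$ & \\
$W$ & $8+0$ & C: $200$ & A: $\mu(\two{24}{23})$\\
$I_C$ & $201+201$ & C: $200$ & \\ \hline
$E$ & $0+2$ & B: $1/2$ & A: $-21/4$\\
$D$ & $100+0$ & B: $\two{1.5}{0.5}$ & \\
$M$ & $0+26$ & B: $200$ & C: $\mu(\two{89}{62})$\\
$z$ & $0+1$ & B: $200$ & C: $\mu(\two{98}{123})$\\
$z'$ & $1+0$ & B: $\two{28.5}{127.5}$ & \\
$Z$ & $0+20$ & B: $\two{99.5}{127.5}$ &
\end{tabular}
\caption{Group sizes, available products and their margins.}\label{players}
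\end{table}

More than $400$ vertices on each side of $\Gamma$ remain in the bulk. So every player of $H$ initially has at least $201$ neighbours using each product, and all prices are positive. Before the expansion, each player's initial product has a positive margin that exceeds her other margins. Hence $s$ is a Nash equilibrium with positive payoffs.

A player \defemph{sees} the triple $(a,b,c)$ if the values of A, B, C for her have changed by $a,b,c$ since $s$. These numbers are the changes in the weight of her neighbours using each product, so they also make sense for unavailable products. A product with margin $\mu(\tau)$ beats the initial product exactly when its coordinate is ahead by more than $\tau-1/2$. We call $\tau$ the \defemph{threshold}. For example, as long as the triples are integral, $W$ prefers A to C exactly when $a-c\geqslant\two{24}{23}$. Likewise $g$ prefers B to C exactly when $b-c\geqslant3$, and $E$ prefers A to B exactly when $a-b\geqslant6$.

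\subsection{General course of the cascade}

Table~\ref{phases} describes six phases. Phase $i$ leads from $s_{i-1}$ to $s_i$, where $s_0=s$. The triples are the changes from $s$ to $s_i$ in the numbers of users of A, B, C. Until the bulk moves, a player in the bipartite case sees the triple of the opposite side. In the complete case she sees the sum, less her own contribution.

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{3pt}
\begin{tabular}{c|l|c|c|c}
$i$ & moves & left & right & sum\\ \hline
1 & $v\to$ B; $P\to t_0$; $q,u\to$ B & $(-3,3,0)$ & $(-5,0,0)$ & $(-8,3,0)$\\
2 & $g\to$ B; left $R$, right $R$, $\rho\to t_0$ & $(-3,3,-2)$ & $(-5,1,-29)$ & $(-8,4,-31)$\\
3 & $W,P,u\to$ A; $g\to t_0$; $q\to$ A & $(7,1,-10)$ & $(0,0,-29)$ & $(7,1,-39)$\\
4 & $E\to$ A; $D\to t_0$ & $(7,-99,-10)$ & $(2,-2,-29)$ & $(9,-101,-39)$\\
5 & $M,W\to$ C; $E,P\to t_0$ & $(-1,-99,-2)$ & $(-5,-28,-3)$ & $(-6,-127,-5)$\\
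6 & $q\to$ C & $(-2,-99,-1)$ & $(-5,-28,-3)$ & $(-7,-127,-4)$
\end{tabular}
\caption{The phases. In phase 1, $q$ may visit C on her way to B.}\label{phases}
\end{table}

\begin{lemma}\label{course}
\emph{(on the phases)}
Every improvement path from $s$ in the expansion starts with the moves of row 1 in some order, continues with those of row 2, and so on until $s_6$.
\end{lemma}
\begin{Proof}
We use induction along the path. While phase $i$ is unfinished, we check that the first outstanding move of row $i$ is an improvement, and that there is no improvement outside the row.

Some checks apply to several phases at once. Before $s_6$ everybody sees $a,c\geqslant-40$ and $b\geqslant-128$. So all products available to $q,u,W,M,z,I_A,I_C$ have positive values, and these players do not refuse. The player $v$ sees $a\leqslant10$ and $b\geqslant-\two{28}{128}$, so B is worth at least $12$ to her and is her best option. The players $z,z',Z$ stay with B, because they see
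\[
c-b\leqslant\two{97}{122},\qquad b\geqslant-\two{28}{127},\qquad b\geqslant-\two{99}{127},
\]
respectively. Hence the bulk stays too. In phases 1--3 the groups $D,M,E$ see $b\geqslant0$ and $c\leqslant1$, so $D$ and $M$ stay and $E$ does not refuse. From $s_2$ through $s_5$ the players $g,R,\rho$ see $c\leqslant-2$, so C has negative value for them.

\emph{Phase 1.} Here $a$ falls and $b$ rises. Also $c=0$, except that others may see $c=1$ while $q$ visits C. After $v$ moves, $P$ sees $a<0$. After $P$ refuses, $q$ reaches her threshold for B, and once $q$ uses B, $u$ has reached hers. From the move of $v$ on, $q$ prefers B to C, and no mover wants to return to A. The players $R,\rho$ see $c\geqslant0$, and $W,E$ see $a\leqslant0$, so they stay. The player $g$ needs $b\geqslant3$, which means that $v,q,u$ all use B. But $u$ reaches her threshold only when all of $P$ has refused. So $g$ waits until $s_1$.

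\emph{Phase 2.} Here $a$ is constant, $b$ rises and $c$ falls, so nobody who has moved moves again. The player $g$ gains by moving, since $3/4>1/2$. After that the left members of $R$ see $c<0$. After they refuse, the right members and $\rho$ see $c\leqslant-2$. The group $E$ still sees $a<0$. The group $W$ reaches its threshold only when all the moves it can see have been made. In the bipartite case these include the move of $\rho$, which requires both left members of $R$ to have refused. So $W$ waits until $s_2$.

\emph{Phase 3.} Here $a$ rises while $b$ and $c$ fall. So the moves of $W$ remain improvements, and no move of this phase is reversed. Once $W$ uses A, the group $P$ sees $a\geqslant1$. After $P$ returns, $u$ sees $b-a\leqslant1$. After $u$ returns, $g$ sees $b\leqslant2$. After $g$ refuses, $q$ sees $b-a\leqslant0$. Neither $g$ nor $q$ turns to C. Indeed, for $g$ the value of B is at least $-5/4$ and that of C is at most $-3/2$, while $q$ sees $c\leqslant-29$ and $a,b\geqslant-8$. The group $E$ sees $a-b\geqslant6$ only when all the moves it can see have been made. In the bipartite case these include the move of $q$, which requires that all of $P$ has returned and $g$ has left B. So $E$ waits until $s_3$. From then on $g$ sees $b\leqslant1$ and keeps refusing.

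\emph{Phase 4.} Here $a$ rises, $b$ falls and $c$ is constant. So all users of A stay, and the moves of $E$ remain improvements. The value of B for $D$ is negative exactly from the moment when both members of $E$ have moved. Until then $E$ sees $b\geqslant0$ and does not refuse. The group $M$ reaches its threshold only when all of $D$ has refused, that is, at $s_4$.

\emph{Phase 5.} Here $a$ and $b$ fall while $c$ rises, so the moves of $M$ remain improvements. Once $M$ uses C, the group $W$ sees $a-c\leqslant\two{5}{20}$. After $W$ leaves A, the group $E$ sees $a\leqslant0$. After $E$ refuses, $P$ sees $a<0$. None of these moves is reversed, and $D$ keeps refusing. The group $E$ does not turn to B, since it sees $b\leqslant-99$ and $a\geqslant-6$.

Nor do $q$ and $u$ turn to B, since they see $b\leqslant a$. This is clear in the complete case. In the bipartite case they see $a=2$ until some member of $W$ moves. That takes at least eight moves in $M$, after which $b\leqslant-10<a$.

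Finally, $q$ reaches her threshold for C only when all the moves she can see have been made. In the bipartite case these include the refusals of $P$, which require all of $W$ to have left A. So $q$ waits until $s_5$.

\emph{Phase 6.} At $s_5$ the same checks leave the move of $q$ to C as the only improvement.
\end{Proof}

\subsection{Properties of the dense cascade}

\begin{lemma}\label{dense}
The construction is a cascade with at most $842$ survivors. The same holds if the weights in $\Gamma$ lie in an interval $[\lambda,(1+10^{-4})\lambda]$ and all margins in Table~\ref{players} are multiplied by $\lambda$.
\end{lemma}
\begin{Proof}
Consider unit weights first. At $s_6$ the only improvements are $z\to$ C and, in the bipartite case, $\rho\to$ C. The latter creates no new improvement. We claim that after $z$ has moved, the only further moves are this move of $\rho$, refusals by $z'$, $Z$ and the bulk, and moves of $v$ to A or $t_0$.

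As long as only such moves have been made, $b$ does not rise for anybody, so nobody returns to B. Every player of $H$ sees
\begin{equation}\label{neg}
-7\leqslant a\leqslant-1,\qquad b\leqslant-28,\qquad -5\leqslant c\leqslant-1,
\end{equation}
and in the complete case $c\leqslant-2$. So $P,R,g,E,D$ keep refusing, as does $\rho$ in the complete case. In the bipartite case $\rho$ sees $c=-1$ and stays with C once she has returned. The players $u,W,M,z,I_A,I_C$ keep their products. The player $q$ stays with C because she still sees $c-a\geqslant\two{2}{1}$. The only move that lowers this difference is the return of $v$ to A in the complete case, and the earlier move of $z$ compensates for it. This proves the claim.

Now consider the final equilibrium. The player $z$ uses C. Hence $z'$ sees $b\leqslant-\two{29}{128}$ and refuses. Hence $Z$ sees $b\leqslant-\two{100}{128}$ and refuses. For $v$ the value of B is then at most $12-20$, and that of A is negative by \eqref{neg}, so she refuses. Nobody in $H$ uses B, and the bulk refuses by Lemma~\ref{bulk}.

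All who refuse are worse off than in $s$. By \eqref{neg}, a survivor gets less than the margin of her product, which is at most her initial payoff. The survivors lie in $I_A,I_C,W,M$ and $\{q,u,z,\rho\}$, so there are at most $804+8+26+4=842$ of them.

For the second statement, divide all values by $\lambda$. Only the $197$ players of $H$ outside $I_A\cup I_C$ take part in the moves above. So their effect on any value differs from the unit case by less than $0.02$. Every comparison of values used above was strict, with a gap of at least $1/4$, and therefore remains true. About the bulk we used only Lemma~\ref{bulk} and the fact that its refusals lower the value of B.
\end{Proof}

In particular, $K_n$ for $n\geqslant2000$ and $K_{n,n}$ for $n\geqslant1000$ carry vulnerable networks with unit weights, since $H$ is detachable in them.

\section{A sparse cascade}

Without short cycles, players cannot all watch the same groups. Instead we send signals through large connected sets that collapse when disturbed.

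\subsection{Components of the cascade}

\begin{Def}
Let $F$ be a forest whose vertices are labelled A, B or C. A \defemph{$k$-wired copy} of $F$ is an induced copy of $F$ together with three connected vertex sets $T_{\rm A},T_{\rm B},T_{\rm C}$, called \defemph{wires}, disjoint from $F$ and from each other, with two properties. A vertex of $F$ labelled $X$ has exactly $k$ neighbours in $T_X$, its \defemph{ports}, and none in the other wires. A vertex of a wire has at most one neighbour in $F$.
\end{Def}

Edges between different wires are allowed.

Let the weights lie in $[1,\Lambda]$, and put $m=\lceil\Lambda\rceil+1$ and $k=m^2$. The names of players in this section are independent of those in the previous one. Our forest $F$ has the edges
\[
v\beta_0,\quad ug,\quad xq,\quad x\alpha,\quad \alpha\alpha',\qquad
u\beta_i,\quad xy_i,\quad y_i\gamma_i,\quad \gamma_i\gamma_i'\quad(1\leqslant i\leqslant m).
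\]
Its labels are the initial products in Table~\ref{core}. Suppose that $G$ contains a $k$-wired copy of $F$ whose vertex set $H$, wires included, is detachable. A player of $T_X$ has only the product $X$, with margin $1/2$. The fuse is $\beta_0$.

\begin{table}[ht]
\centering
\begin{tabular}{c|l|l}
player & initial product & other product\\ \hline
$v$ & A: margin $1/2$ & B: margin $3/4$, in the expansion only\\
$u$ & A: margin $3/4$ & B: margin $1/2$\\
$\alpha,\alpha'$ & A: price $1/2$ & \\ \hline
$g$ & C: margin $1/2$ & B: margin $-1/4$\\
$x$ & C: price $1/4$ & A: margin $1/2$\\
$\gamma_i,\gamma_i'$ & C: price $1/2$ & \\ \hline
$q$ & B: margin $1/2$ & A: margin $-1/4$\\
$y_i$ & B: margin $m$ & C: margin $1/2+\omega_{xy_i}$\\
$\beta_0,\dots,\beta_m$ & B: margin $1/2$ &
\end{tabular}
\caption{The players of the forest.}\label{core}
\end{table}

Each margin is smaller than the initial weight of the neighbours using the product, so all prices are positive. The position $s$ is a Nash equilibrium with positive payoffs.

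The pairs $\alpha,\alpha'$ and $\gamma_i,\gamma_i'$ support themselves and never move. It follows that the value of A for $x$ and the value of C for $y_i$ always lie in $[1/2,\,1/2+\Lambda]$. Note that $1/2+\Lambda<m-1/4$.

\subsection{Properties of the sparse cascade}

We say that a wire \defemph{breaks} when two adjacent players in it both refuse.

\begin{lemma}\label{wire}
\emph{(on wires)}
\begin{enumerate}
\item If a Nash equilibrium has a player of $H$ who has the initial product $X$ but does not use it, then all of $T_X$ refuses.
\item If a wire breaks on an improvement path, then all of it refuses in the last position.
\item Suppose that a port refuses before its neighbour in $F$ has moved and, if it lies in $T_{\rm B}$, before any bulk player has moved. Then its wire breaks.
\end{enumerate}
\end{lemma}
\begin{Proof}
Consider a player of $T_X$. All her neighbours who have access to $X$ use it initially. So the value of $X$ for her is $1/2$ while they all use it, and at most $-1/2$ otherwise. The first claim follows because $T_X$ is connected and contains the ports. Of two adjacent refusing players neither can be the first to return, which gives the second. In the third, the port must have lost a neighbour, and this neighbour can only be in the wire.
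\end{Proof}

\begin{lemma}\label{sparse}
The construction is a cascade with $3m+3$ survivors.
\end{lemma}
\begin{Proof}
Take an improvement path from $s$ in the expansion, with last position $s'$.

\emph{The wire $T_{\rm B}$ breaks.} Suppose it does not. Then none of the $\beta_i$, the $y_i$ and the bulk players ever moves. Indeed, the first of them to move is not in the bulk, by Lemma~\ref{bulk}. Her value of B must be below its margin, so one of her ports has refused, and Lemma~\ref{wire} shows that the wire breaks.

Now examine $s'$, using the first claim of Lemma~\ref{wire} repeatedly. For $v$ the product B is worth $3/4$ and A at most $1/2$. So $v$ uses B, and $T_{\rm A}$ refuses. Hence $u$ uses B, which is worth at least $1/2$ to her. Hence B is worth at least $3/4$ to $g$, who therefore uses it, and $T_{\rm C}$ refuses. Now no neighbour of $x$ uses C, so $x$ uses A. Then A is worth at least $3/4$ to $q$, who therefore uses it. So all of $T_{\rm B}$ refuses, a contradiction.

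\emph{The other wires break.} We now know that some initial user of B moves. The first one to do so still values B at no less than its margin. She can therefore only be $q$, and $x$ uses A at that moment. While all her ports use C, the player $x$ gets at least $k-1/4$ and does not move. So one of them refused before her first move, and $T_{\rm C}$ breaks.

In the same way, the first initial user of C to move can only be $g$, and $u$ uses B at that moment. So at the first move of $u$ the player $g$ still used C, and B was worth at most $1/2$ to $u$. Hence one of the ports of $u$ had refused, and $T_{\rm A}$ breaks.

\emph{The last position.} All the wires refuse in $s'$. For $\beta_i$ the value of B is at most $1/2-k+\Lambda<0$, so she refuses. For $y_i$ it is at most $m-k<0$, so she uses C. Then C is worth at least $m-1/4$ to $x$, who therefore uses it. Both products of $q$ have negative values, and so do both products of $v$. The same is true for $u$, whose value of B is at most $1/2-m+\Lambda<0$, and consequently for $g$. These four players refuse. Nobody in $H$ uses B, and so the bulk refuses.

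The survivors are $\alpha,\alpha',x$ and the players $y_i,\gamma_i,\gamma_i'$. The payoff of $y_i$ is at most $1/2+\Lambda<m$. Every other survivor uses her initial product. She has lost ports of total weight at least $k$, and gained neighbours of total weight at most $m\Lambda<k$. All remaining players have gone from a positive payoff to $0$. Thus $s'<s$.
\end{Proof}

\section{Placing a cascade in a given graph}

We now turn to the main theorem. We need two lemmas about unweighted graphs.

\subsection{A detachable set}

K\"uhn and Osthus \cite{ko} proved a stronger form of the next lemma for highly connected graphs. We need it for graphs that are merely connected.

\begin{lemma}\label{detach}
Let $r$ be a positive integer. A connected graph $G$ of minimum degree at least $r+4r(r+1)$ has a detachable set inducing a subgraph of average degree at least $r/2$.
\end{lemma}
\begin{Proof}
Choose a maximal nonempty connected set $T$ such that $G'=G-T$ contains a subgraph $G^*$ of minimum degree at least $r$. Some vertex $x$ of $G'$ has a neighbour in $T$. By maximality, $G'-x$ has no subgraph of minimum degree at least $r$. So $G'$ has none of minimum degree at least $r+1$, and we can order its vertices so that each has at most $r$ later neighbours.

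A vertex of $G'$ with no neighbour in $T$ has at least $4r(r+1)$ earlier neighbours. Let each such vertex mark $r+1$ of them, chosen uniformly at random. Any given vertex is marked with probability at most $r\cdot\frac1{4r}=\frac14$. So for some outcome at least half of the edges of $G^*$ have no marked end. Let $U$ be the set of unmarked vertices of $G^*$. It induces average degree at least $r/2$.

Each vertex of $U$ has a neighbour in $T$ or a marked neighbour, hence a neighbour outside $U$. Suppose that $G-U$ has a component not containing $T$. Its vertices have no neighbours in $T$, and it contains all the vertices they have marked. It is then a subgraph of $G'$ of minimum degree at least $r+1$, which is impossible.
\end{Proof}

\subsection{Laying the wires}

The next proof repeatedly takes distance layers, a standard method in the study of induced subgraphs; see the survey \cite{ss}.

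\begin{lemma}\label{lay}
For every labelled forest $F$ and every $k$, each bipartite graph $J$ with no $4$-cycle and sufficiently large average degree contains a $k$-wired copy of $F$.
\end{lemma}
\begin{Proof}
Fix a bipartition of $J$. Take a component of largest average degree, and let $L_0,L_1,\dots$ be its distance layers from some vertex. Every edge joins consecutive layers, so some $L_i\cup L_{i+1}$ induces at least half of the average degree of $J$. The sets $L_0\cup L_1$ and $L_1\cup L_2$ induce forests, so $i\geqslant2$. Put $N=L_0\cup\dots\cup L_{i-2}$ and $Y=L_{i-1}$. Then repeat the procedure in the graph induced by $L_i\cup L_{i+1}$.

Let $n=|V(F)|+1$. After $6n$ rounds, pass to an induced subgraph $J^*$ of large minimum degree. The sets $N_j,Y_j$ obtained in the rounds are disjoint from each other and from $J^*$. Each $N_j$ is connected and has no neighbour in $J^*$, and each vertex of $Y_j$ has a neighbour in $N_j$. For each $j$, all vertices of $J^*$ on one side of the bipartition have a neighbour in $Y_j$. At least $3n$ rounds give the same side, which we call left. Allot $n$ of these rounds to each product.

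Choose distinct left vertices $h_{\rm A},h_{\rm B},h_{\rm C}$ of $J^*$. For each round $j$ allotted to $X$, choose a neighbour $o_j\in Y_j$ of $h_X$. Let $O$ be the set of these $3n+3$ vertices.

Attach to each vertex of $F$ exactly $k$ pendant paths, each with two new vertices. Make the result a tree by joining a new root to one vertex of each component. Embed the root in $J^*$ outside $O$, and then embed the other vertices one by one, parents first. Each new vertex must be a neighbour of its parent, must lie outside $O$ and the vertices already used, and must have no neighbour among them except its parent. Since there is no $4$-cycle, each vertex to be avoided rules out at most two neighbours of the parent. So the embedding succeeds if the minimum degree of $J^*$ is large. Discard the root.

Consider a pendant path attached to a vertex labelled $X$. One of its two vertices is left, and has a neighbour in each of the $n$ sets $Y_j$ allotted to $X$. Each vertex of $F$ is adjacent to at most one of these $n$ neighbours. Choose one that has no neighbour in $F$, and call it the connector of the path.

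Let $T_X$ consist of $h_X$, the vertices $o_j$ and sets $N_j$ of the rounds allotted to $X$, and the pendant paths at the vertices labelled $X$ with their connectors. The three sets are connected and disjoint. The only edges between them and $F$ are the first edges of the pendant paths.
\end{Proof}

\subsection{Proof of the main theorem}

We use Ramsey's theorem and three further published results.
\begin{itemize}
\item A graph of minimum degree at least $2r+1$ can be partitioned into two nonempty induced subgraphs of minimum degree at least $r$ (Stiebitz \cite{st}).
\item For every $t$, a graph of sufficiently large minimum degree contains $K_t$ or an induced bipartite subgraph of minimum degree at least $t$ (Kwan, Letzter, Sudakov and Tran \cite{klst}).
\item For every $t$, a bipartite graph of sufficiently large average degree contains $K_{t,t}$ or an induced subgraph with no $4$-cycle and average degree at least $t$ (McCarty \cite{mc}).
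\end{itemize}

\begin{Proof}
We first show that there is $r=r(\Lambda)$ such that every nonempty detachable set $U$ inducing minimum degree at least $r$ contains a cascade with at most $K$ survivors.

Fix $t$ large in terms of $\Lambda$. By the last two results, if $r$ is large then $U$ contains an induced $K_t$, an induced $K_{t,t}$, or an induced bipartite graph with no $4$-cycle and average degree at least $t$. In the third case we apply Lemmas~\ref{lay} and~\ref{sparse}. In the first two cases, cover $[1,\Lambda]$ by finitely many intervals $[\lambda,(1+10^{-4})\lambda]$ and colour each edge by an interval containing its weight. Ramsey's theorem, or its bipartite version, gives a monochromatic $K_{2000}$ or $K_{1000,1000}$. It is induced in $G$, and we apply Lemma~\ref{dense}. In all cases the set $H\subset U$ is detachable, as these lemmas require.

Now fix an integer $\ell\geqslant4/\varepsilon$. A graph of large average degree has a subgraph of large minimum degree. So if $d$ is large, Lemma~\ref{detach} and repeated use of Stiebitz's theorem give $\ell$ disjoint nonempty detachable sets, each inducing minimum degree at least $r$. An edge meets at most two of them. Hence for one of them the edges meeting it have total weight at most $2\omega(G)/\ell\leqslant\varepsilon\omega(G)/2$. Build a cascade $H$ in this set and add the bulk. This proves claims 1 and 2, the paths being finite by Lemma~\ref{pot}.

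We have $\omega(G)\geqslant d|V|/2\geqslant d^2/2$. By Lemma~\ref{bulk}, the total payoff in $s$ is at least
\[
\omega(G-H)-\frac{|V|}{2}\geqslant\Bigl(1-\frac\varepsilon2-\frac1d\Bigr)\omega(G).
\]
The total payoff in $s'$ is at most $\Lambda K^2\leqslant 2\Lambda K^2\omega(G)/d^2$. Claim 3 follows for large $d$.
\end{Proof}

\section{Limits of the paradox}\label{limits}

The following statements hold for undirected networks with any positive weights and any number of products. They show that the conclusions of the theorem are close to the strongest possible.

\subsection{The loss of total payoff}

\begin{prop}
Along an improvement path on a graph $G$ with at least one edge, the total payoff falls by less than $\omega(G)$.
\end{prop}
\begin{Proof}
The total payoff equals $2w-\Theta=\Phi+w$. If any move is made, $\Phi$ strictly increases, while $w$ stays in $[0,\omega(G)]$.
\end{Proof}

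\subsection{Survivors}

\begin{prop}
From any position in which all payoffs are positive, some improvement path leads to a position in which a product is still in use.
\end{prop}
\begin{Proof}
Call a product sound if it has users and none of them has a negative payoff. Initially there is a sound product. If somebody has a negative payoff, let her refuse. This keeps sound products sound. Otherwise make any available move. The mover obtains a positive payoff, so she joins a product, and this product is now sound. Thus a sound product exists throughout the path.
\end{Proof}

\subsection{Trees}

\begin{prop}
No network on a tree is vulnerable.
\end{prop}
\begin{Proof}
Let $v$ be the player who receives the new product. Let her move only when nobody else can, as is the case in the initial equilibrium. Suppose that she switches to a product $X$. Consider a component of $G-v$ in which her neighbour uses $X$. For this neighbour the value of $X$ has risen and no other value has risen. For the rest of the component nothing has changed. So nobody in the component moves until $v$ moves again. Hence the payoff of $v$ never falls on this path, and she does not end up worse off.
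\end{Proof}

We do not know the smallest minimum degree that suffices for unit weights. We also leave open whether the bound on the ratio of the weights can be removed, and whether large average degree is enough for the first claim of the theorem.

\begin{thebibliography}{99}

\bibitem{coord} K.~R. Apt, B. de Keijzer, M. Rahn, G. Sch\"afer, S. Simon. Coordination games on graphs. \emph{Internat. J. Game Theory} 46 (2017), 851--877.

\bibitem{ams} K.~R. Apt, E. Markakis, S. Simon. Paradoxes in social networks with multiple products. \emph{Synthese} 193 (2016), 663--687. Theorem numbers refer to arXiv:1301.7592.

\bibitem{as} K.~R. Apt, S. Simon. Social network games with obligatory product selection. arXiv:1305.5050, 2013.

\bibitem{braess} D. Braess. \"Uber ein Paradoxon aus der Verkehrsplanung. \emph{Unternehmensforschung} 12 (1968), 258--268.

\bibitem{cyz} F. Chung, S.~J. Young, W. Zhao. Braess's paradox in expanders. \emph{Random Structures Algorithms} 41 (2012), 451--468.

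\bibitem{ko} D. K\"uhn, D. Osthus. Partitions of graphs with high minimum degree or connectivity. \emph{J. Combin. Theory Ser. B} 88 (2003), 29--43.

\bibitem{klst} M. Kwan, S. Letzter, B. Sudakov, T. Tran. Dense induced bipartite subgraphs in triangle-free graphs. \emph{Combinatorica} 40 (2020), 283--305.

\bibitem{mc} R. McCarty. Dense induced subgraphs of dense bipartite graphs. \emph{SIAM J. Discrete Math.} 35 (2021), 661--667.

\bibitem{milch} I. Milchtaich. Network topology and the efficiency of equilibrium. \emph{Games Econom. Behav.} 57 (2006), 321--346.

\bibitem{ms} D. Monderer, L.~S. Shapley. Potential games. \emph{Games Econom. Behav.} 14 (1996), 124--143.

\bibitem{rn} M.~A. Raskin, N.~S. Nikitenkov. Paradoxical examples of social networks games with product choice. arXiv:1608.08859, 2016.

\bibitem{ss} A. Scott, P. Seymour. A survey of $\chi$-boundedness. \emph{J. Graph Theory} 95 (2020), 473--504.

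\bibitem{sa} S. Simon, K.~R. Apt. Social network games. \emph{J. Logic Comput.} 25 (2015), 207--242.

\bibitem{st} M. Stiebitz. Decomposing graphs under degree constraints. \emph{J. Graph Theory} 23 (1996), 321--324.

\bibitem{vr} G. Valiant, T. Roughgarden. Braess's paradox in large random graphs. \emph{Random Structures Algorithms} 37 (2010), 495--515.

\end{thebibliography}

\end{document}
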